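# SURROGATE CONSTRAINTS FOR RESOLVING SMALL LAGRANGIAN GAPS

Claude

*Autonomous unpublished manuscript*

This paper asks how many surrogate constraints are needed, in the worst case, to resolve a Lagrangian gap of at most $d$ times the smallest multiplier. The programs have a finite decision set and $m$ integer-valued constraints, and the multipliers are positive. If a constraint may enter several surrogates, two suffice for $d=1$. For each fixed $d\ge2$, the number is asymptotically between $2^{d-2}$ and $2^{d-1}$ times $\ln m/\ln\ln m$. With disjoint surrogates, all $m$ may be needed even for $d=1$.

LET $X$ be a finite set, let $f$ be a real function on $X$, let $g$ map $X$ into $\mathbb Z^m$, where $m\ge2$, and let $b\in\mathbb Z^m$. The program

$$P:\quad \max f(x):\ g(x)\le b,\ x\in X$$

is assumed feasible, with optimal value $z$. These assumptions hold throughout. We write $s(x)=b-g(x)$ for the slack vector, $e_i$ for a unit vector, $\mathbf 1$ for the vector of ones, and $[m]$ for $\{1,\dots,m\}$.

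The generalized-Lagrange-multiplier (GLM) method of EVERETT<sup>[7]</sup> bounds $z$ by

$$H(\mu)=\max_{x\in X}\{f(x)+\mu\cdot s(x)\},\qquad \mu\ge 0.$$

GREENBERG AND PIERSKALLA<sup>[9]</sup> proposed to reduce the gap $H(\mu)-z$ with surrogate constraints. A nonnegative $k\times m$ matrix $W$ gives $k$ such constraints, and the bound

$$F(W)=\max\{f(x):\ Ws(x)\ge0,\ x\in X\}\ge z .$$

Their class $S_k$ corresponds to matrices whose rows have disjoint supports. They showed that the bound improves with $k$, and suggested that $S_2$ might serve to resolve gaps. GLOVER<sup>[8]</sup> allowed the supports to overlap, which amounts to forming $S_k$ after repeating the constraints. MÜLLER ET AL.<sup>[13]</sup> gave an algorithm and computational results for that version.

Their suggestion raises a question: *if GLM leaves only a small gap, do a few surrogate constraints resolve it?*

We take $\mu>0$ and measure the gap in units of $\mu_0=\min_i\mu_i$, the price of the cheapest resource. Constraints with zero or small multipliers can first be moved into $X$. For example, suppose disjoint sets are chosen from a given family to cover as many of $m$ elements as possible. With $\mu=\mathbf 1$, the gap is the number of elements that an optimal choice leaves uncovered.

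For an integer $d\ge1$, let $K(m,d)$ be the least $k$ with this property: whenever a program with $m$ constraints has $H(\mu)-z\le d\mu_0$ for some $\mu>0$, there is a nonnegative $k\times m$ matrix $W$ with $F(W)=z$. Table I collects our results.

**TABLE I**
BOUNDS ON $K(m,d)$

| Gap | Lower bound | Upper bound |
|---|---|---|
| $d=1$ | $2$ | $2$ |
| $d\ge2$ fixed, $m\to\infty$ | $(2^{d-2}-o(1))\dfrac{\ln m}{\ln\ln m}$ | $(2^{d-1}+o(1))\dfrac{\ln m}{\ln\ln m}$ |
| $2\le d\le\sqrt m$ | $d^2/4$ | $256\,d^2\log_2m$ |
| $d\ge2\sqrt m$ | $m-\lceil\sqrt m\rceil$ | $m$ |

It is classical that bounded integer equations can be aggregated into one (see BRADLEY<sup>[4]</sup>), whereas inequalities in general cannot (CHVÁTAL AND HAMMER<sup>[5]</sup>). The closest earlier work concerns the *relaxation complexity* of KAIBEL AND WELTGE,<sup>[10]</sup> the number of inequalities needed to separate a set from all other lattice points. For the simplex $\{0,e_1,\dots,e_n\}$ it is $\Theta(\log n)$, by results of AVERKOV AND SCHYMURA<sup>[3]</sup> and of AVERKOV, KEIL, AND WELTGE.<sup>[2]</sup> AVERKOV, HOJNY, AND SCHYMURA<sup>[1]</sup> studied the variant in which only finitely many points must be cut off, and proved the lower bound $\log_2\log_2n$.

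That variant is essentially our case $d=2$. We shall improve both of its known bounds, showing that its order is $\log n/\log\log n$.

### BASIC THEORY

THE QUESTION can be stated in terms of slack vectors alone. Let $h\ge1$ be an integer. Call a nonnegative matrix $W$ *$h$-exact* on $Y\subset\mathbb Z^m$ if

$$s\in Y,\quad Ws\ge0,\quad \mathbf 1\cdot s\le h\qquad\text{imply}\qquad s\ge0 .$$

Let $N(m,h)$ be the least $k$ such that every finite $Y\subset\mathbb Z^m$ has an $h$-exact matrix with $k$ rows. Deleting columns shows that $N(m,h)$ is nondecreasing in $m$.

**LEMMA 1.** *Let $d\ge2$. For every program and every $\mu>0$, there is a matrix $W\ge0$ with $N(m,d-1)+1$ rows such that*

$$F(W)\le\max\{z,\ H(\mu)-d\mu_0\}.\tag{1}$$

*Moreover,*

$$N(m-1,d-1)\le K(m,d)\le N(m,d-1)+1,$$

*and the lower bound holds even for 0-1 linear programs.*

Thus these surrogates either resolve a gap or reduce it by at least $d$ units.

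*Proof.* Take a matrix that is $(d-1)$-exact on $s(X)$, and append the row $\mu-\mu_0\mathbf 1$. Suppose $x$ satisfies these surrogates and $f(x)>H(\mu)-d\mu_0$. Then

$$\mu_0\,\mathbf 1\cdot s(x)\le\mu\cdot s(x)\le H(\mu)-f(x)<d\mu_0 .$$

Hence $\mathbf 1\cdot s(x)\le d-1$, so $s(x)\ge0$ and $f(x)\le z$. This proves (1) and the upper bound.

Now let $k<N(m-1,d-1)$. Choose a finite $Y\subset\mathbb Z^{m-1}$ on which no matrix with $k$ rows is $(d-1)$-exact. We may assume that each $y\in Y$ has a negative entry and satisfies $\mathbf 1\cdot y\le d-1$. Form the program

$$\max\sum_{y\in Y}x_y:\quad -\sum_{y\in Y}x_y\,y\le0,\quad \sum_{y\in Y}x_y\le1,\quad x\in\{0,1\}^Y .$$

It has $m$ constraints, and only $x=0$ is feasible. For $\mu=(1,\dots,1,d)$ its Lagrangian is

$$d+\sum_y x_y(1+\mathbf 1\cdot y-d)\le d,$$

so the gap is at most $d$ units. The point $x=e_y$ has value 1 and slack vector $(y,0)$. By the choice of $Y$, any $k$ surrogates admit one of these points. ∎

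For a gap of one unit, two surrogates are enough.

**THEOREM 1.** *For every program and every $\mu>0$, some $W\ge0$ with two rows satisfies (1) with $d=1$. Moreover, $K(m,1)=2$. There is a program with a gap of one unit that no problem of class $S_k$, $k<m$, reduces.*

*Proof.* Let $\alpha>0$ have rationally independent components. Put $\nu=\mu/\mu_0+\epsilon\alpha$, choosing a small $\epsilon>0$ so that, for all $s\in s(X)$,

- $\mu\cdot s<\mu_0$ implies $\nu\cdot s<1$;
- $\nu\cdot s=0$ implies $s=0$.

Take the rows $w^1=\nu-\mathbf 1$ and $w^2=\mathbf 1-\eta w^1$, where $\eta>0$ is small enough that $w^2\ge0$.

Suppose $s=s(x)$ satisfies both surrogates and $f(x)>H(\mu)-\mu_0$. Then $\mu\cdot s<\mu_0$, and

$$0\le w^2\cdot s+\eta\,w^1\cdot s=\mathbf 1\cdot s\le\nu\cdot s<1 .$$

Thus $\mathbf 1\cdot s=0$ and $w^1\cdot s=0$. It follows that $\nu\cdot s=0$, so $s=0$ and $x$ is feasible in $P$.

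Next let $X=\{0\}\cup\{e_i-e_j:i\ne j\}$ and $s(x)=x$. Let $f(0)=0$, and let $f=1$ elsewhere. Then $z=0$ and $H(\mathbf 1)=1$. A partition of the constraints into fewer than $m$ blocks places some $i\ne j$ together. If $i$ has at least as large a weight as $j$, then $e_i-e_j$ satisfies every surrogate. This proves the last assertion, and the case of one block gives $K(m,1)\ge2$. ∎

Overlap is therefore essential. To treat larger gaps, we describe what a pair of overlapping surrogates can enforce.

For $T\subset[m]$, write $s[T]=\sum_{i\in T}s_i$, and call $T$ *live* if $s_i\ne0$ for some $i\in T$. A *list* is a sequence $T_1,T_2,\dots$ of disjoint subsets of $[m]$. We say that $s$ *passes* the list if the first live set $T$ in it, when there is one, has $s[T]\ge1$.

**LEMMA 2.** *For each list and each finite $Y\subset\mathbb Z^m$, there are rows $w^+,w^-\ge0$ such that every $s\in Y$ with $w^+\cdot s\ge0$ and $w^-\cdot s\ge0$ passes the list.*

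For a list of one set, this is the device used in reference 2. Longer lists are possible because $Y$ is finite.

*Proof.* Choose rationally independent $\alpha_1,\dots,\alpha_m\in(0,1)$. Put $w_i^\pm=M^{-n}(1\pm\alpha_i)$ for $i\in T_n$, and $w_i^\pm=0$ if $i$ lies in no set of the list.

If $s$ does not pass, its first live set $T$ has $s[T]\le0$. The two numbers $s[T]\pm\sum_{i\in T}\alpha_is_i$ are different and have a nonpositive mean, so one is negative. For large $M$, the corresponding product $w^\pm\cdot s$ is negative. One value of $M$ serves all of $Y$. ∎

A list can be used again whenever its earlier sets are not live. The next result shows the saving in its simplest form.

**THEOREM 2.** *$N(q!,1)\le2q$ for every $q\ge2$.*

*Proof.* Index the constraints by the permutations $(i_1,\dots,i_q)$ of $[q]$. For each $c\in[q]$, form the list whose $n$th set is $T_{n,c}=\{i:i_n=c\}$. Let $s\ne0$ pass these lists, with $\mathbf 1\cdot s\le1$.

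Suppose all permutations in the support of $s$ share their first $n-1$ letters. If $T_{n,c}$ is live, then $c$ is not one of those letters. Hence $T_{n,c}$ is the first live set of its list, and $s[T_{n,c}]\ge1$. Since $\sum_c s[T_{n,c}]\le1$, only one $c$ can occur.

By induction the support is a single permutation, whose entry is 1. Lemma 2 supplies the $2q$ rows. ∎

### BOUNDS FOR A GAP OF FIXED SIZE

WE FIRST show that the factorial in Theorem 2 is of the right order, and that each further unit of slack doubles the lower bound. The halving step below is modeled on arguments for order dimension (see KIERSTEAD<sup>[12]</sup>). Diophantine approximation also underlies the lower bounds in references 3 and 10.

**THEOREM 3.** *If $N(m,h)\le k$, then*

$$m\le 2^{4k+h}\,\lfloor k/2^{h-1}\rfloor!\,.$$

*Proof.* For each $n$, take a $k\times m$ matrix $W^{(n)}$ that is $h$-exact on $\{-n,\dots,n\}^m$. Exactness consists of finitely many strict inequalities, so we may assume that all entries are positive. Pass to a subsequence along which every ratio $w_{ji}/w_{jl}$ converges in $[0,\infty]$. All limits below refer to this subsequence, and $w_j$ denotes row $j$.

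Say that column $i$ *dominates* column $l$ in row $j$ if $\lim w_{jl}/w_{ji}<\infty$. In each row this relation is reflexive and transitive, and any two columns are comparable.

*Step 1: halving the rows.* Let $U$ be a nonempty set of columns and $J$ a set of rows. Of any two columns, one dominates the other in at least half the rows of $J$. Hence some $i\in U$ does this to at least $|U|/2$ columns of $U$, counting itself. At least $|U|/2^{|J|+1}$ of those columns are dominated by $i$ in exactly the same rows of $J$. Keep these columns, and delete these rows from $J$.

Starting from all rows and columns, do this $h-1$ times. We obtain columns $i_1,\dots,i_{h-1}$, not necessarily distinct, and sets $U_0,J_0$ with

$$|U_0|\ge m\,2^{-(2k+h-1)},\qquad |J_0|\le k/2^{h-1}.\tag{2}$$

In each row outside $J_0$, one of $i_1,\dots,i_{h-1}$ dominates every column of $U_0$.

*Step 2: admissible pairs.* Call $(U,J)$ *admissible* if a column $u_j$ is specified for each row $j\notin J$ so that, in row $j$,

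(a) $u_j$ dominates every column of $U$; and

(b) either $u_j\in\{i_1,\dots,i_{h-1}\}$, or every column of $U$ dominates $u_j$.

The pair $(U_0,J_0)$ is admissible. For $j\notin J$, define $a_j\in\mathbb R^U$ by $a_j(i)=\lim w_{ji}/w_{ju_j}$. The *rank* of the pair is the dimension of the span of $\mathbf 1$ and these vectors in $\mathbb R^U$.

For $j\in J$, let $T_j$ be the set of columns of $U$ that dominate all of $U$ in row $j$. Put $T=\bigcup_{j\in J}T_j$. We claim that no nonzero $y\in\mathbb R^U$ satisfies

$$\mathbf 1\cdot y=0,\qquad a_j\cdot y=0\quad(j\notin J),\qquad y_i=1\quad(i\in T).\tag{3}$$

Suppose such a $y$ exists. Choose $l\in U$, and put $p=e_{i_1}+\dots+e_{i_{h-1}}+e_l$. By (b), there is a $c>0$ such that $w_j\cdot p\ge c\,w_{ju_j}$ for all $j\notin J$ and all large $n$.

By Dirichlet's approximation theorem, there are arbitrarily large integers $M$ for which $My$ is arbitrarily close to $\mathbb Z^U$. Since $y$ has a negative entry, we can therefore choose $v\in\mathbb Z^U$ such that

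- $\mathbf 1\cdot v=0$;
- $|a_j\cdot v|<c$ for $j\notin J$;
- $v_i>0$ for $i\in T$;
- some entry of $v$ is less than $-h$.

Extend $v$ by zeros and put $s=p+v$. Then $\mathbf 1\cdot s=h$, and $s$ has a negative entry.

For $j\notin J$, we have $\liminf w_j\cdot s/w_{ju_j}\ge c+a_j\cdot v>0$. For $j\in J$, take $u\in T_j$. The limit of $w_{ji}/w_{ju}$ is positive and finite on $T_j$, and zero on $U\setminus T_j$. Hence $w_j\cdot v>0$ for large $n$, and also $w_j\cdot s>0$.

Thus $W^{(n)}s>0$ for large $n$, contrary to exactness. This proves the claim.

*Step 3: counting.* We show that an admissible pair with $|J|=r$ and rank $\rho$ satisfies

$$|U|\le r!\,4^r2^\rho .\tag{4}$$

Use induction on $r+|U|$; the case of empty $U$ is trivial. If $r=0$, the claim gives $|U|=\rho\le2^\rho$.

If $r>0$, then $T$ is nonempty. The admissible pair $(U\setminus T,J)$ has rank at most $\rho-1$. Otherwise the vectors $(1,(a_j(i))_{j\notin J})$ with $i\in U\setminus T$ would span those with $i\in T$, and (3) would have a solution.

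Each pair $(T_j,J\setminus\{j\})$ is also admissible, on choosing $u_j\in T_j$, and has rank at most $\rho+1$. Consequently,

$$|U|\le r!\,4^r2^{\rho-1}+r\,(r-1)!\,4^{r-1}2^{\rho+1}=r!\,4^r2^\rho .$$

For $(U_0,J_0)$ we have $\rho\le k-r+1$. Now (2) and (4) give $m\le2^{3k+r+h}r!$, and the theorem follows. ∎

The construction of Theorem 2 does not extend directly to $h>1$, because one positive part of $s$ can conceal another by coming earlier in a list. We shall use many orderings, so that each part comes first in a fixed fraction of them. A code will let any such fraction do the work. Lexicographic orderings with reversed digits are familiar from the work of HAJNAL and SPENCER.<sup>[14]</sup>

Fix $h$, let $m$ be large, and put

$$L=\ln m,\quad q=\lfloor L/(\ln L)^6\rfloor,\quad R=\lceil(\ln L)^2\rceil,\quad \theta=R^{-1/5},\quad A=\lfloor(2^{1-h}-2\theta)R\rfloor .$$

Then $1\le A\le R$ and $A\sim2^{1-h}R$.

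**LEMMA 3.** *There is a set $C\subset[q]^R$ with $\ln|C|\sim A\ln L$ and the following property. For every $n\in[h]$, any $n+1$ distinct words of $C$ have pairwise different letters in all but fewer than $nA$ positions.*

*Proof.* Choose $B=\lfloor(q/h^2)^A/(2^{R+1}h)\rfloor$ words independently and uniformly. For given $n+1$ of them, a coincidence occurs in a given position with probability at most $h^2/q$. The expected number of subsets violating the property is therefore at most

$$\sum_{n=1}^hB^{n+1}2^R(h^2/q)^{nA}\le\sum_{n=1}^hB\,2^R(2^{R+1}h)^{-n}\le B/2 .$$

Take an outcome with at most $B/2$ such subsets, and delete one word from each. At least $B/2$ words remain, and they are distinct because $A\le R$. Finally, $\ln B=A\ln q-O(R)\sim A\ln L$. ∎

Put $t=\lceil L/\ln|C|\rceil$ and $\ell=\lceil\log_2|C|\rceil$. Then $t\ell=O(L)$ and

$$Rt\sim2^{h-1}L/\ln L .\tag{5}$$

**LEMMA 4.** *There are strings $\sigma_r\in\{0,1\}^{t\ell}$ and maps $\phi_r:\{0,\dots,t-1\}\to[R]$, for $r\in[R]$, with the following property. Let $0\le p\le h-1$. Prescribe the bits in at most $p$ positions. Choose $n\in\{0,\dots,t-1\}$, and at most $p$ other numbers $n'$ in that range. Then, for at least $(h-p)A$ indices $r$, the string $\sigma_r$ has the prescribed bits and $\phi_r(n')\ne\phi_r(n)$ for every chosen $n'$.*

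*Proof.* Choose all bits and all values $\phi_r(n)$ independently and uniformly. An index $r$ meets a given requirement with probability at least $2^{-p}(1-h/R)\ge2^{-p}-\theta$.

By Hoeffding's inequality, the probability that fewer than $(2^{-p}-2\theta)R$ indices meet it is at most $\exp(-2R^{3/5})\le\exp(-2(\ln L)^{6/5})$. There are only $L^{O(h)}$ requirements, so some outcome reaches this count for all of them. It remains to observe that

$$(2^{-p}-2\theta)R\ge2^{h-1-p}A\ge(h-p)A .\qquad∎$$

**THEOREM 4.** *For fixed $h\ge1$ and $m\to\infty$,*

$$N(m,h)\le(2^h+o(1))\ln m/\ln\ln m .$$

*Proof.* Form a tree of depth $t$ in which the children of each inner node are labeled by the words of $C$. Its $|C|^t\ge m$ leaves index the constraints, and we identify a node with the set of leaves below it.

Give the words of $C$ distinct $\ell$-bit names, so that each node is named by a binary string. In the *$r$th order*, add the corresponding initial segment of $\sigma_r$ to each string, modulo 2. Then compare lexicographically, placing a prefix before its extensions.

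*Construction of the lists.* For an inner node $v$, an index $r\in[R]$, and a letter $a\in[q]$, let $T(v,r,a)$ be the union of those children of $v$ whose word has $r$th letter $a$. For each $(r,\gamma)\in[R]^2$, reserve a *stock* of $q+|\phi_r^{-1}(\gamma)|$ lists.

Work downward from the root. For a node $v$ of depth $n$, place the $q$ sets $T(v,r,a)$ in $q$ different lists of the stock $(r,\phi_r(n))$. In doing so, avoid every list that already holds a set containing $v$. Each such set comes from an ancestor of $v$ whose depth has the same value of $\phi_r$, and each ancestor contributes at most one. Hence enough lists remain.

The sets in any one list are disjoint. Indeed, if sets of two different nodes meet, then one node is an ancestor of the other, and its set contains the other node. Arrange each list of a stock $(r,\gamma)$ by the $r$th order of the nodes.

There are $R(Rq+t)$ lists. Since $R^2q=o(L/\ln L)$, relation (5) and Lemma 2 give the stated number of rows.

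*Verification.* Let $s$ pass all the lists, with $\mathbf 1\cdot s\le h$. We prove by induction on the depth that every live node $v$ other than the root has $s[v]\ge1$. At the leaves this gives $s\ge0$.

Let $n<t$, and suppose that $n=0$ or that the assertion holds at depth $n$. Fix a live node $v$ of depth $n$, and let $p$ be the number of other live nodes at that depth. Then $p\le h-1$ and $s[v]\le h-p$.

Call $r$ *good* if both of the following hold for every other live node $v'$ of depth $n$:

(a) $v$ precedes $v'$ in the $r$th order;

(b) $\phi_r(n')\ne\phi_r(n)$, where $n'$ is the depth of the deepest common ancestor of $v$ and $v'$.

Condition (a) says that $\sigma_r$ agrees with the string of $v$ at the first bit where $v$ and $v'$ differ. By Lemma 4, at least $(h-p)A$ indices are good.

For good $r$, we claim that a live set $T(v,r,a)$ is the first live set of its list. Suppose a live set $T(u,r,a')$ comes earlier.

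- If $u$ is not an ancestor of $v$, it lies in a branch that precedes $v$. That branch contains a live node of depth $n$, contrary to (a).
- If $u$ is an ancestor of $v$, then $T(u,r,a')$ does not contain $v$. It therefore contains a live node of depth $n$ whose deepest common ancestor with $v$ is $u$. By (b), the two sets belong to different stocks, again a contradiction.

This proves the claim. Thus, for good $r$, each live set $T(v,r,a)$ has sum at least 1. These sets partition $v$, so at most $h-p$ of them are live.

If $v$ had $h-p+1$ live children, Lemma 3 would give a good position in which their letters are pairwise different. That would produce too many live sets. Hence $v$ has at most $h-p$ live children.

By Lemma 3 again, some good position $r$ distinguishes all the live children; if there is only one, any good position will do. Each live child then has the same sum as the set $T(v,r,a)$ containing it, and this sum is at least 1. The induction is finished. ∎

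**COROLLARY 4.1.** *For fixed $d\ge2$ and $m\to\infty$,*

$$(2^{d-2}-o(1))\frac{\ln m}{\ln\ln m}\le K(m,d)\le(2^{d-1}+o(1))\frac{\ln m}{\ln\ln m}.$$

*Proof.* Let $k=N(m,h)$, with $h$ fixed. Theorem 3 gives $\ln m\le O(k)+2^{1-h}k\ln k$. Theorem 4 gives $k=o(\ln m)$, and so $\ln k\le\ln\ln m$ for large $m$. Hence

$$k\ge(2^{h-1}-o(1))\ln m/\ln\ln m .$$

Apply Lemma 1 with $h=d-1$. ∎

### GENERALIZATIONS

THE DOUBLING in Corollary 4.1 cannot continue when $d$ grows with $m$. The next upper bound uses superimposed codes in the manner of KAUTZ AND SINGLETON.<sup>[11]</sup> The lower bound adapts an argument of DUSHNIK.<sup>[6]</sup>

**THEOREM 5.** *For $d\ge2$ and $1\le j\le m-1$,*

$$\min\{m-j,\ j(d+2-j)\}\le K(m,d)\le256\,d^2\log_2m .$$

The choices $j=\lceil d/2\rceil$ and $j=\lceil\sqrt m\rceil$ give the last two lower bounds in Table I. (The last is trivial when $m=2$.)

*Proof.* Put $h=d-1$. Choose $R=\lceil2(2h+1)\log_2m\rceil+1$ independent random partitions of $[m]$, assigning each element uniformly to one of $16h$ classes.

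A given element shares its class with one of at most $2h$ specified others with probability at most $1/8$. The probability that this happens in at least half the partitions is at most $2^R8^{-R/2}<m^{-(2h+1)}$. We may therefore fix the partitions so that each element is isolated from any $2h$ or fewer others in more than half of them. Make each class a list of one set.

Suppose $s$ passes these lists and $\mathbf 1\cdot s\le h$. Each partition then has at most $h$ live classes. If the support contained $2h+1$ elements, some partition would isolate at least $h+1$ of them from one another, which is impossible.

Thus each element of the support is isolated from the rest in some partition, and its entry is positive. Lemma 2 gives $N(m,h)\le32hR\le256h^2\log_2m$, and Lemma 1 gives the upper bound.

For the lower bound, let $W\ge0$ have $m-1$ columns and $k<\min\{m-j,\,j(d+2-j)\}$ rows. Mark a column of greatest weight in each row, and choose a set $D$ of $j$ unmarked columns. In each row, select a column of greatest weight within $D$. Some $l\in D$ is selected in at most $\lfloor k/j\rfloor\le d+1-j$ rows.

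Let $E$ consist of $D\setminus\{l\}$ and the marked columns of those rows. Then $|E|\le d$ and $l\notin E$. The vector $s=\sum_{i\in E}e_i-e_l$ satisfies $Ws\ge0$ and $\mathbf 1\cdot s\le h$. So $W$ is not $h$-exact on $\{-1,0,1\}^{m-1}$, and Lemma 1 applies. ∎

We return to relaxation complexity. For a finite $D\subset\mathbb Z^n$, let $\mathrm{rc}_\square(D)$ be the least $k$ such that, in every bounded box, the lattice points outside $D$ can be cut off by $k$ inequalities valid on $D$.<sup>[1]</sup>

**THEOREM 6.** *Fix $h\ge1$, and let $D_n=\{x\in\mathbb Z^n:x\ge0,\ \mathbf 1\cdot x\le h\}$. As $n\to\infty$,*

$$(2^{h-1}-o(1))\frac{\ln n}{\ln\ln n}\le\mathrm{rc}_\square(D_n)\le(2^h+o(1))\frac{\ln n}{\ln\ln n}.$$

*Proof.* The map $x\mapsto(x,\,h-\mathbf 1\cdot x)$ identifies $\mathbb Z^n$ with $\{s\in\mathbb Z^{n+1}:\mathbf 1\cdot s=h\}$. An affine function of $x$ becomes a linear function $w\cdot s$, and it is nonnegative on $D_n$ exactly when $w\ge0$.

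Theorem 4 therefore gives the upper bound. The proof of Theorem 3 uses only vectors whose sum is exactly $h$, so it gives the lower bound as in Corollary 4.1. ∎

For $h=1$ and $n\ge4$, cutting off *all* other lattice points takes more than $\log_2n-\log_2\log_2n$ inequalities.<sup>[3]</sup> Every finite set of points thus understates the relaxation complexity of the simplex by a factor of order at least $\log\log n$. This also shows that the saving in Theorem 4 depends on the slacks being bounded.

### SUMMARY AND CONCLUSIONS

FOR FINITE programs with integer-valued constraints and positive multipliers, a small GLM gap can always be resolved by few surrogates, provided that they overlap. Two suffice for a gap of one unit. For any larger fixed gap, the worst-case number has order $\ln m/\ln\ln m$, and Corollary 4.1 determines its coefficient within a factor of two. Once the gap reaches $2\sqrt m$ units, almost $m$ surrogates may be required.

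These results count constraints only. Our weights span many orders of magnitude, and we make no claim that the surrogate problems are quick to solve. The hard programs behind Theorem 3 come from a limiting argument, which does not bound their size. The remaining factor of two, and the effect of limiting the weights, are open.
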